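\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Almost Everywhere Failure of the Hamilton--Jacobi--Bellman Equation and the Sufficiency of Optimality Conditions in Separable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frankowska and Sagara gave necessary conditions for nonconvex infinite horizon problems in separable Banach spaces in terms of Dini--Hadamard subgradients of the value function. Under their standing hypotheses, we show that these conditions are sufficient when the velocity sets are compact. In every infinite-dimensional separable Banach space we then construct a discounted problem, with a Lipschitz $C^\infty$ integrand and a constant convex velocity set, such that at every state outside a Gauss null set the value function is strictly differentiable in Hadamard's sense, its derivative violates the Hamilton--Jacobi--Bellman equation, and a nonoptimal trajectory from that state satisfies all the conditions. If the space has an infinite-dimensional Hilbert quotient, the equation can fail almost everywhere for a value function that is strictly differentiable everywhere. Failure throughout an open set is impossible: for discounted Lipschitz problems with a constant bounded velocity set, some Dini--Hadamard subgradient solves the equation at each point of a dense set. \\

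\noindent
{\bfseries MSC2020 Subject Classification:} Primary: 49J50, 49J52, 49L20; Secondary: 46G05, 49K27
\end{abstract}

\section{Introduction}
Growth theory often establishes optimality by the following argument. If the value function is differentiable, it solves the Hamilton--Jacobi--Bellman (HJB) equation. Its derivative is the shadow price of capital, and a path that maximizes the Hamiltonian at these prices is optimal. This is one reason for the interest in differentiability theorems such as that of Benveniste and Scheinkman \cite{bs79}. When capital is distributed over locations, as in \cite{bcf13}, the argument has to be run in a function space.

Frankowska and Sagara \cite{fs} developed the necessary half of this theory without convexity, in an arbitrary separable Banach space. Under their hypotheses an optimal trajectory carries an adjoint arc that satisfies the Euler--Lagrange condition, the maximum principle and the transversality condition, and whose negative is a Dini--Hadamard subgradient of the value function at every time. The choice of subdifferential matters. A Lipschitz function on a separable Banach space has Dini--Hadamard subgradients almost everywhere, whereas it may have no Fr\'echet subgradient at all.

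We ask whether their theorem can be improved to a characterization of optimality, at least for almost every initial state. There are grounds for expecting so. Cannarsa and Frankowska \cite{cf91,cf92} characterized optimal trajectories through generalized derivatives of the value function, and Fabbri, Gozzi and \'Swi\k{e}ch \cite{fgs10} proved a verification theorem in Hilbert spaces within the viscosity theory of Crandall and Lions \cite{cl85}. In finite dimensions, moreover, a Lipschitz value function solves the HJB equation almost everywhere.

Our main result is that both expectations fail in every infinite-dimensional separable Banach space. We construct a discounted problem with a Lipschitz $C^\infty$ integrand and a constant convex velocity set that has the following properties at every state outside a Gauss null set. The value function is strictly differentiable in Hadamard's sense, its derivative violates the HJB equation, no optimal trajectory exists, and yet some trajectory satisfies all five conditions of \cite{fs} (Theorems \ref{main} and \ref{false}). If the space has an infinite-dimensional Hilbert quotient, a second example has a value function that is strictly differentiable at \emph{every} point and still violates the equation almost everywhere (Theorem \ref{smooth}).

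We also locate the limits of such examples. For discounted Lipschitz problems with a constant bounded velocity set, the equation holds exactly, with a Dini--Hadamard subgradient, on a dense set (Theorem \ref{dense}). This is true even in spaces where Fr\'echet subgradients are unavailable. Under the standing hypotheses of \cite{fs}, the five conditions are sufficient when the velocity sets are compact (Theorem \ref{converse}). Among constant velocity sets, only the compact ones have this property for all integrands (Theorem \ref{worst}).

The closest precedents come from the geometry of Banach spaces. At an individual point, the Gateaux derivative of a distance function can have norm less than one; see Fitzpatrick \cite{fi80}. Preiss and Ti\v{s}er \cite{pt95} found Lipschitz functions that are Fr\'echet differentiable almost nowhere. Matou\v{s}ek and Matou\v{s}kov\'a \cite{mm99} found such a norm on Hilbert space, and Matou\v{s}kov\'a \cite{ma99} treated superreflexive spaces. Duda \cite{du04} used \cite{mm99} to show that nearest points to a closed subset of $\ell^2$ need not exist almost everywhere. From these works we take the idea of placing a dense family of small defects in ever new directions, so that lines or planes of a fixed dimension meet few of them. Lack of Fr\'echet differentiability does not by itself violate a Hamilton--Jacobi equation: the norm of $\ell^1$ is nowhere Fr\'echet differentiable, but all its Gateaux derivatives have norm one. Our constructions prescribe the steepest slope of the value function at every point, keep the derivative from detecting it almost everywhere, and keep the integrand smooth. We know of no earlier example of this kind.

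Section 2 fixes terminology. Section 3 states the results on the HJB equation and Section 4 those on sufficiency. Section 5 returns to the spatial Ramsey model of \cite{fs}. Appendix I proves the positive results, and Appendix II contains the constructions.

\section{Preliminaries}
Throughout, $E$ is a separable real Banach space with open unit ball $B$. The classes $C^1$ and $C^\infty$ refer to Fr\'echet derivatives. Let $\varphi:E\to\R$ be Lipschitz. Its \textit{Dini--Hadamard subdifferential} $\partial^-\varphi(x)$ consists of those $q\in E^*$ for which
\begin{equation}\label{sub}
\varphi(x+td)\ge \varphi(x)+t\langle q,d\rangle-o(t)\quad\text{as }t\downarrow0
\end{equation}
for each $d\in E$. The estimate is then uniform for $d$ in any compact set. If it is uniform for $d\in B$, then $q$ is a \textit{Fr\'echet subgradient}. We put $\partial^+\varphi=-\partial^-(-\varphi)$. Note that $q\in\partial^+\varphi(x)$ implies $\partial^-\varphi(x)\subset\{q\}$. Clarke's subdifferential and normal cone are written $\partial^\circ$ and $N$.

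As in \cite{fs}, \textit{strict differentiability} is meant in Hadamard's sense: for every $d\in E$,
$$
\frac{\varphi(x'+td)-\varphi(x')}{t}\to\langle\nabla\varphi(x),d\rangle\quad\text{as }x'\to x,\ t\downarrow0 .
$$
This property passes to compositions with real $C^1$ functions and to convergent series with summable Lipschitz ranks. If it holds at every point, then $\nabla\varphi$ is norm-to-weak$^*$ continuous.

A set is \textit{Gauss null} if it lies in a Borel set to which every nondegenerate Gaussian measure on $E$ gives mass zero. For points of $E$, ``almost everywhere'' always refers to these sets. They form a translation invariant $\sigma$-ideal, which in finite dimensions is that of the Lebesgue null sets. Every Lipschitz function on $E$ is Gateaux differentiable almost everywhere; see Phelps \cite{ph78}.

We need two standard tools. Short proofs are given in Subsection \ref{A1}.

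\begin{lem}\label{null}
Let $P:E\to\R^m$ be a bounded linear surjection and let $Y\subset E$ be Borel. Suppose that $\{s\in\R^m\mid x+Rs\in Y\}$ is Lebesgue null for every $x\in\ker P$ and every linear right inverse $R$ of $P$. Then $Y$ is Gauss null.
\end{lem}

\begin{lem}\label{env}
Let $h=\sup_a g_a$ be finite, where the $g_a:E\to\R$ are $C^1$ functions with a common Lipschitz rank. Let $x\in E$ and $q\in E^*$. Suppose that $\nabla g_{a_i}(x_i)\to q$ weakly$^*$ whenever $x_i\to x$ and $g_{a_i}(x)\to h(x)$. Then $h$ is strictly differentiable at $x$ with derivative $q$.
\end{lem}

\section{Value Functions and the HJB Equation}
\subsection{The Variational Problem}
Let $L:\R_+\times E\times E\to\R$ and $\Gamma:\R_+\times E\rightsquigarrow E$. Write $\A_{(t,\xi)}$ for the set of primitives $x:[t,\infty)\to E$ of locally Bochner integrable functions such that $x(t)=\xi$ and $\dot x(s)\in\Gamma(s,x(s))$ a.e. The value function and the Hamiltonian are
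\begin{align*}
V(t,\xi)&=\inf_{x(\cdot)\in\A_{(t,\xi)}}\int_t^\infty L(s,x(s),\dot x(s))\,ds,\\
H(t,x,p)&=\sup_{y\in\Gamma(t,x)}\{\langle p,y\rangle-L(t,x,y)\}.
\end{align*}
A trajectory in $\A_{(0,\xi)}$ is \textit{optimal} if its cost equals $V(0,\xi)$. We refer to the standing hypotheses $\mathrm{(H_1)}$--$\mathrm{(H_7)}$ of \cite{fs} collectively as (H). They require the following.
\begin{enumerate}[(a)]
\item No set $\A_{(t,\xi)}$ is empty.
\item $L$ is measurable in $t$, Lipschitz of rank $l_1(t)$ in $x$ and of rank $l_2(t)$ in $y$, and $|L(t,0,0)|\le l_1(t)$. Here $l_1$ and $l_2$ are integrable and $l_2$ is locally bounded.
\item $\Gamma$ is measurable in $t$ and has nonempty closed values. For a locally integrable $\gamma$, one has $\Gamma(t,0)\subset\gamma(t)B$ and $\Gamma(t,x)\subset\Gamma(t,x')+\gamma(t)\|x-x'\|B$.
\item The function $e^{G}(1+G)(l_1+l_2\gamma)$ is integrable, where $G(t)=\int_0^t\gamma$.
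\end{enumerate}
By \cite[Theorem 3.1]{fs} and its proof, (H) implies that admissible trajectories have finite cost, that the functions $V(t,\cdot)$ have a common Lipschitz rank, and that $V(t,x(t))\to0$ as $t\to\infty$ along each admissible trajectory.

A \textit{stationary problem} $(\Lambda,C)$ is given by
$$
L(t,x,y)=e^{-t}\Lambda(x,y),\qquad\Gamma(t,x)=C,
$$
where $\Lambda:E\times E\to\R$ is Lipschitz and $C$ is a nonempty closed subset of $\frac12B$. Any bounded $C$ can be brought to this size by rescaling the norm. Such a problem satisfies (H) with $\gamma=1/2$. Since $\Gamma$ is constant, the lower semicontinuity hypothesis $\mathrm{(H_5')}$ and the interiority hypothesis $\mathrm{(H_8)}$ of \cite{fs} also hold, the latter along every admissible trajectory.

In the stationary case $V(t,x)=e^{-t}v(x)$, and the HJB equation is $D(x,\nabla v(x))=0$, where
$$
D(x,q):=\inf_{y\in C}\{\Lambda(x,y)+\langle q,y\rangle\}-v(x).
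$$
We study the size of the set
$$
S:=\{x\in E\mid D(x,q)=0\text{ for some }q\in\partial^-v(x)\}.
$$

\subsection{Where the Equation Holds}
\begin{thm}\label{dense}
Every stationary problem has the following properties.
\begin{enumerate}[\rm(i)]
\item $D(x,q)\ge0$ whenever $q\in\partial^-v(x)$. Equality holds if $C$ is compact or $q$ is a Fr\'echet subgradient.
\item $S$ is dense in $E$.
\item If $v$ is strictly differentiable everywhere, then $S$ is a dense $G_\delta$ set.
\item There are no $\varepsilon>0$ and nonempty open set $O$ such that $D(x,\nabla v(x))\ge\varepsilon$ for almost every $x\in O$.
\end{enumerate}
\end{thm}

\noindent
The proof is in Subsection \ref{A2}. Part (i) is classical in substance. When $E^*$ is separable, it implies (ii), because Fr\'echet subgradients then exist on a dense set. For general $E$, part (ii) adds the equation to Ioffe's theorem on dense Dini--Hadamard subdifferentiability, quoted in \cite[Theorem 2.1]{fs}.

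\subsection{Where the Equation Fails}
\begin{thm}\label{main}
Let $E$ be infinite-dimensional. There is a stationary problem, with $C$ convex and $\Lambda$ bounded and of class $C^\infty$, for which the set $A$ of initial states admitting an optimal trajectory has the following properties.
\begin{enumerate}[\rm(i)]
\item $S\subset A$, and $S$ is residual.
\item There is a closed hyperplane such that every line not parallel to it meets $A$ in a set of Hausdorff dimension zero.
\item $A$ is Gauss null. In particular, $D(x,\nabla v(x))>0$ almost everywhere.
\end{enumerate}
\end{thm}

\noindent
The construction occupies Subsections \ref{B1} and \ref{B2}. Its value function has kinks. In a large class of spaces they can be avoided.

\begin{thm}\label{smooth}
Suppose that some bounded linear operator maps $E$ onto $\ell^2$. There is a stationary problem with $C$ convex such that:
\begin{enumerate}[\rm(i)]
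\item $\Lambda$ does not depend on the velocity, is of class $C^\infty$, and is bounded together with each of its derivatives;
\item $v$ is strictly differentiable at every point of $E$;
\item $D(x,\nabla v(x))>0$ almost everywhere.
\end{enumerate}
\end{thm}

\noindent
See Subsection \ref{B3} for the proof. This problem is convex in the velocity, so convexifying the velocities does not remove the failure.

\begin{rem}
There is no conflict with the viscosity theory of \cite{cl85}, which tests the equation only with Fr\'echet sub- and supergradients. We do not know whether the value function in Theorem \ref{main} can be made strictly differentiable everywhere in every space.
\end{rem}

\section{Sufficiency of the Optimality Conditions}
\subsection{Sufficiency under Compactness}
Call $x_0(\cdot)\in\A_{(0,\xi)}$ \textit{supported} if there is a locally absolutely continuous $p:\R_+\to E^*$, with weak$^*$ derivative $\dot p$, such that:
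\begin{enumerate}[(N1)]
\item $-p(t)\in\partial_x^-V(t,x_0(t))$ for all $t$;
\item $p(t)\in\partial_y^\circ L(t,x_0(t),\dot x_0(t))+N_{\Gamma(t,x_0(t))}(\dot x_0(t))$ for a.e.\ $t$;
\item $\dot p(t)\in\partial_x^+L(t,x_0(t),\dot x_0(t))$ for a.e.\ $t$;
\item $H(t,x_0(t),p(t))=\langle p(t),\dot x_0(t)\rangle-L(t,x_0(t),\dot x_0(t))$ for a.e.\ $t$;
\item $p(t)\to0$ as $t\to\infty$.
\end{enumerate}
Theorem 4.1 of \cite{fs} says that, under (H), $\mathrm{(H_5')}$ and $\mathrm{(H_8)}$, an optimal trajectory is supported if $\partial_x^-V(0,\xi)$ is nonempty and $\partial_x^+L$ is nonempty a.e.\ along it. Their Theorem 4.2, for control systems, has a different adjoint inclusion but retains (N1) and (N4). The next result is a converse to both.

\begin{thm}\label{converse}
Assume {\rm(H)}. Let $x_0(\cdot)\in\A_{(0,\xi)}$ and a norm continuous $p:\R_+\to E^*$ satisfy {\rm(N1)} and {\rm(N4)}. Then $x_0(\cdot)$ is optimal in each of the following cases:
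\begin{enumerate}[\rm(a)]
\item $\Gamma(t,x_0(t))$ is compact for a.e.\ $t$;
\item $-p(t)$ is a Fr\'echet subgradient of $V(t,\cdot)$ at $x_0(t)$ for a.e.\ $t$.
\end{enumerate}
\end{thm}

\noindent
The proof, in Subsection \ref{A3}, is a verification argument in the tradition of \cite{cf91,cf92}. It does not presuppose that an optimal trajectory exists.

\subsection{Insufficiency without Compactness}
No noncompact velocity set can be admitted in case (a), even if optimal trajectories are known to exist.

\begin{thm}\label{worst}
Let $C\subset\frac12B$ be closed and not compact, and let $\Gamma\equiv C$. There is a time-dependent integrand satisfying {\rm(H)} for which every initial state admits an optimal trajectory, and yet some supported trajectory in $\A_{(0,0)}$ is not optimal and has the largest cost in $\A_{(0,0)}$.
\end{thm}

\noindent
This example, given in Subsection \ref{B4}, is a dynamic form of the pointwise phenomenon in \cite{fi80}. The problem of Theorem \ref{main} shows that discarding a Gauss null set of initial states does not restore sufficiency.

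\begin{thm}\label{false}
Let $E$ be infinite-dimensional. The problem in Theorem \ref{main} can be chosen so that, for almost every $\xi$, there is a supported trajectory from $\xi$ with cost
$$
v(\xi)+D(\xi,\nabla v(\xi))>v(\xi).
$$
This trajectory has constant velocity, $v$ is strictly differentiable at each of its points, and its adjoint arc is continuously differentiable in norm.
\end{thm}

\noindent
The proof is at the end of Subsection \ref{B2}. Since closed bounded sets are compact in finite dimensions, Theorems \ref{dense}(i), \ref{main}, \ref{converse} and \ref{false} yield the following.

\begin{cor}
For a separable Banach space $E$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $E$ is finite-dimensional.
\item In every problem satisfying {\rm(H)}, every supported trajectory is optimal.
\item In every stationary problem, the HJB equation holds almost everywhere.
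\item In no stationary problem is $S$ Gauss null.
\end{enumerate}
\end{cor}

\section{An Application: Spatial Growth}
The spatial Ramsey model of \cite[Section 5]{fs} is set in the space $E=C^2(I)$ of $C^2$ functions on $I=[0,1]$ with equal values at the endpoints. Theorem \ref{smooth} applies to this space. Indeed, $x\mapsto x''$ maps it onto $C(I)$. The Rademacher coefficients map $C(I)$ onto $\ell^2$, because the adjoint operator is bounded below by Khintchine's inequality.

The model itself escapes the examples, for a reason unrelated to the smoothness of its data. With a fixed closed bounded control set $U\subset E$, it reads
\begin{align*}
L(t,x,y)&=-e^{-rt}\int_IW(x(\theta),y(\theta),\theta)\,d\theta,\\
\Gamma(t,x)&=\{F(x(\cdot),u(\cdot),\cdot)\mid u\in U\}.
\end{align*}
Here $W$ is Lipschitz in its first two variables, uniformly in $\theta$, and $F=F(a,c,\theta)$ is of class $C^3$.

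\begin{prop}
Suppose that this model satisfies {\rm(H)} and that $r>\kappa:=\sup|\partial F/\partial a|$. Then every admissible trajectory satisfying {\rm(N1)} and {\rm(N4)} with a norm continuous $p$ is optimal.
\end{prop}

\begin{proof}
By Filippov's lemma, each trajectory from $(t,\xi)$ is generated by a measurable control. Use the same control from $(t,\xi')$. Gronwall's inequality at each $\theta$ shows that at time $s$ the states differ by at most $e^{\kappa(s-t)}\|\xi-\xi'\|_\infty$ in the supremum norm, and the velocities by at most $\kappa$ times as much. Hence $V(t,\cdot)$ is Lipschitz for the supremum norm, and so is each of its Dini--Hadamard subgradients. The unit ball of $C^2(I)$ is totally bounded in that norm. Thus \eqref{sub} is uniform on $B$, and Theorem \ref{converse}(b) applies.
\end{proof}

\appendix
\section{Appendix I}
\subsection{Proofs of the Preliminary Lemmas}\label{A1}
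\begin{proof}[Proof of Lemma \ref{null}]
Let $\mu$ be a nondegenerate Gaussian measure. Its Cameron--Martin space is dense, and translation by an element of that space preserves $\mu$-null sets; see \cite{bo98}. By density, $P$ has a linear right inverse $R$ with values in that space. For every $x\in E$ the set $\{s\mid x+Rs\in Y\}$ is Lebesgue null, since $x-RPx\in\ker P$. Fubini's theorem gives $\mu(Y-Rs)=0$ for some $s$, and so $\mu(Y)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{env}]
Let $x_i\to x$, $t_i\downarrow0$ and $d\in E$. Choose $a_i$ with $g_{a_i}(x_i+t_id)\ge h(x_i+t_id)-t_i^2$. Then $g_{a_i}(x)\to h(x)$, and the mean value theorem for $g_{a_i}$ gives
$$
\limsup_{i\to\infty}\frac{h(x_i+t_id)-h(x_i)}{t_i}\le\langle q,d\rangle.
$$
Replacing $(x_i,d)$ by $(x_i+t_id,-d)$ gives the matching bound for the lower limit.
\end{proof}

\subsection{Proof of Theorem \ref{dense}}\label{A2}
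Let $K>0$ be a Lipschitz rank of $\Lambda$ in each variable. Translating trajectories shows that $v$ has rank $K$. Along a trajectory from $z$ we have $|\Lambda(x(t),\dot x(t))-\Lambda(z,y)|\le K(1+t)$ for $y\in C$, so $|v(z)-\Lambda(z,y)|\le2K$. For a measurable $u:[0,1]\to C$, put
$$
\bar u=\int_0^1u(t)\,dt,\qquad a_u(z)=v(z)-\int_0^1\Lambda(z,u(t))\,dt.
$$
Then $\|\bar u\|\le1/2$, the function $a_u$ has rank $2K$ and is bounded by $2K$, and
\begin{equation}\label{avg}
D(z,q)\le\langle q,\bar u\rangle-a_u(z)\quad\text{for all }q\in E^*.
\end{equation}
For $0<\tau\le1$, let $x_u$ start at $z$ with velocity $u(t/\tau)$. The Bellman principle can be written as
$$
\inf_u\Big\{\int_0^\tau e^{-t}\big[\Lambda(x_u,\dot x_u)-v(z)\big]dt+e^{-\tau}\big[v(z+\tau\bar u)-v(z)\big]\Big\}=0.
$$
Replacing the exponentials by $1$ and $x_u(t)$ by $z$ changes the expression in braces by $O(\tau^2)$, uniformly in $z$ and $u$. Hence there is a constant $c$ such that, for all $z$ and $\tau$,
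\begin{align}
v(z+\tau\bar u)&\ge v(z)+\tau a_u(z)-c\tau^2\quad\text{for every }u,\label{low}\\
v(z+\tau\bar u)&\le v(z)+\tau a_u(z)+c\tau^2\quad\text{for some }u=u_{z,\tau}.\label{up}
\end{align}

(i): Let $q\in\partial^-v(x)$ and $y\in C$. Apply \eqref{low} with $u\equiv y$ and $z=x-\tau y$, and let $\tau\downarrow0$. This gives $\langle q,-y\rangle\le\Lambda(x,y)-v(x)$, so $D(x,q)\ge0$. Under either additional assumption, \eqref{sub} is uniform on the closed convex hull of $C$. Then \eqref{up} gives $\langle q,\bar u\rangle-a_u(x)\le o(1)$ for $u=u_{x,\tau}$, and \eqref{avg} gives $D(x,q)\le0$.

(ii): We apply Baire's theorem to test functions together with their contact points. The use of category in a space of test functions is in the spirit of \cite{dgz93}.

Let $\mathcal X$ be the set of pairs $(\phi,x)$ such that $\phi:E\to\R$ is concave and Lipschitz, $\phi\le v$, and $\phi(x)=v(x)$. Give it the metric
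$$
\|x-x'\|+\sup_{z\in E}\frac{|\phi(z)-\phi'(z)|}{1+\|z\|}.
$$
A concave function with $|\phi|\le b(1+\|\cdot\|)$ has Lipschitz rank $b$. It follows that $\mathcal X$ is complete and that $(\phi,x)\mapsto\phi(x+d)$ is continuous for each $d$. Every $x$ occurs in some pair, since we may take $\phi=v(x)-K\|\cdot-x\|$. For $d\in B$ and $\varepsilon>0$, define the open sets
\begin{align*}
\mathcal U(d,\varepsilon)&=\{(\phi,x)\mid 2\phi(x)-\phi(x+td)-\phi(x-td)<\varepsilon t\text{ for some }t>0\},\\
\mathcal V(\varepsilon)&=\{(\phi,x)\mid \phi(x)-\phi(x-\tau\bar u)<\tau(a_u(x)+\varepsilon)\text{ for some }u\text{ and }\tau>0\}.
\end{align*}

To prove that they are dense, we use the following step. Suppose that $\chi\le v$ is concave and Lipschitz, $(v-\chi)(z)\le\alpha$, and $\delta>0$. Ekeland's principle \cite{ek74} gives $x'$ with $\|x'-z\|\le\alpha/\delta$ and $(v-\chi)(x')\le\alpha$ such that $(\phi',x')\in\mathcal X$, where
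\begin{equation}\label{touch}
\phi'=\chi+(v-\chi)(x')-\delta\|\cdot-x'\|.
\end{equation}
Fix $(\phi,x)\in\mathcal X$, a rank $b>0$ of $\phi$, and $0<\delta<\varepsilon/2$.

For $\mathcal U(d,\varepsilon)$, take
$$
\chi(z)=\frac1\tau\int_0^\tau\phi(z+\sigma d)\,d\sigma-b\tau.
$$
Then $\phi-2b\tau\le\chi\le\phi$, and $\chi$ is differentiable along every line with direction $d$. Apply \eqref{touch} with $z=x$ and $\alpha=2b\tau$. We get
$$
2\phi'(x')-\phi'(x'+td)-\phi'(x'-td)\le2\delta t+o(t),
$$
so $(\phi',x')\in\mathcal U(d,\varepsilon)$.

For $\mathcal V(\varepsilon)$, let $\tau\le\min\{1,\delta/(2K)\}$, $u=u_{x,\tau}$, $a=a_u(x)$ and $\phi_1=\phi-\delta\|\cdot-x\|$. Take
$$
\chi(z)=\max_{0\le\sigma\le\tau}\{\phi_1(z-\sigma\bar u)+\sigma(a-c\tau)\}.
$$
This function is concave, has rank $b+\delta$, and satisfies $\phi_1\le\chi\le\phi_1+O(\tau)$. With $z'=z-\sigma\bar u$, inequality \eqref{low} gives
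$$
v(z)\ge\phi(z')+\sigma(a-c\tau)-2K\tau\|z'-x\|\ge\phi_1(z')+\sigma(a-c\tau).
$$
Thus $\chi\le v$ and $\chi(x)=v(x)$. Taking $\sigma=\tau$ and using \eqref{up}, we obtain $(v-\chi)(x+\tau\bar u)\le2c\tau^2$. Apply \eqref{touch} with $z=x+\tau\bar u$ and $\alpha=2c\tau^2$. Since $\delta$ is fixed, $\|x'-x-\tau\bar u\|=O(\tau^2)$, and therefore
\begin{align*}
\phi'(x')-\phi'(x'-\tau\bar u)&\le\chi(x+\tau\bar u)-\chi(x)+\delta\tau+O(\tau^2)\\
&\le\tau(a+\delta)+O(\tau^2).
\end{align*}
As $a_u(x')=a+O(\tau)$, we have $(\phi',x')\in\mathcal V(\varepsilon)$ for small $\tau$.

In both cases the distance from $(\phi',x')$ to $(\phi,x)$ is at most $\delta(1+\|x\|)+o(1)$ as $\tau\downarrow0$. Since $\delta$ can be arbitrarily small, both sets are dense.

Let $\{d_i\}$ be dense in $B$. By Baire's theorem, the pairs lying in all the sets $\mathcal U(d_i,1/j)$ and $\mathcal V(1/j)$ are dense in $\mathcal X$. Their contact points are therefore dense in $E$. Let $(\phi,x)$ be such a pair. Any two supergradients $q,q'$ of the concave function $\phi$ at $x$ satisfy
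$$
t|\langle q-q',d\rangle|\le2\phi(x)-\phi(x+td)-\phi(x-td),
$$
so they coincide. Hence $\phi$ has a Gateaux derivative $q$ at $x$, and $q\in\partial^-v(x)$. Finally, $\tau\langle q,\bar u\rangle\le\phi(x)-\phi(x-\tau\bar u)$ for all $u$ and $\tau$. Together with \eqref{avg}, this gives $D(x,q)<1/j$ for every $j$. By (i), $x\in S$.

(iii): The function $x\mapsto D(x,\nabla v(x))$ is nonnegative and is an infimum of continuous functions. Its zero set $S$ is thus a $G_\delta$ set, and it is dense by (ii).

(iv): Suppose that such $\varepsilon$ and $O$ exist. Choose $x$ and $\tau<\min\{1,\varepsilon/(c+2K)\}$ with $x+\tau B\subset O$, and let $u=u_{x,\tau}$. By \eqref{avg},
$$
\langle\nabla v(z),\bar u\rangle\ge a_u(x)+\varepsilon-2K\tau
$$
for all $z\in x+\tau B$ outside a Borel Gauss null set $Y$. All translates of $Y$ are Gauss null, and nondegenerate Gaussian measures have full support. By Fubini's theorem there are points $x'$ arbitrarily near $x$ with $x'+\sigma\bar u\notin Y$ for a.e.\ $\sigma$. Integrate over $\sigma\in[0,\tau]$ and let $x'\to x$. The result contradicts \eqref{up}. \qed

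\subsection{Proof of Theorem \ref{converse}}\label{A3}
Put $\omega(t)=\int_0^tL(s,x_0,\dot x_0)\,ds+V(t,x_0(t))$. Then $\omega(0)=V(0,\xi)$, and $\omega(t)$ tends to the cost of $x_0$ as $t\to\infty$. It suffices to show that $\omega$ is constant on each interval $[0,T]$. Below, $c$ denotes constants that may depend on $T$.

For $0\le a<b\le T$, the Bellman principle gives
\begin{equation}\label{bell}
\begin{aligned}
0\le\omega(b)-\omega(a)=\sup_x\Big\{&\int_a^b[L(s,x_0,\dot x_0)-L(s,x,\dot x)]\,ds\\
&+V(b,x_0(b))-V(b,x(b))\Big\},
\end{aligned}
\end{equation}
where $x$ ranges over $\A_{(a,x_0(a))}$. By Gronwall's inequality, $\|\dot x-\dot x_0\|\le c\gamma$ and $\|x-x_0\|\le c\int_a^b\gamma$ on $[a,b]$. Hence $\omega(b)-\omega(a)\le c\int_a^b(l_1+\gamma)$, and $\omega$ is absolutely continuous.

For a.e.\ $s$, the set $\Gamma(s,x_0(s))$ contains a point within $\gamma(s)\|x(s)-x_0(s)\|$ of $\dot x(s)$. Testing (N4) at that point yields
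$$
L(s,x_0,\dot x_0)-L(s,x,\dot x)\le\langle p(s),\dot x_0-\dot x\rangle+c(l_1+\gamma)\|x-x_0\|.
$$
Let $b$ be a Lebesgue point of $\gamma$, so that $\int_a^b\gamma=O(b-a)$ as $a\uparrow b$. Since $p$ is continuous, \eqref{bell} now gives
\begin{equation}\label{left}
\begin{aligned}
\omega(b)-\omega(a)\le\sup_x\big\{&V(b,x_0(b))-V(b,x(b))\\
&-\langle p(b),x(b)-x_0(b)\rangle\big\}+o(b-a).
\end{aligned}
\end{equation}
The quotients $(x(b)-x_0(b))/(b-a)$ stay bounded. In case (b), the right side of \eqref{left} is therefore at most $o(b-a)$ for a.e.\ $b$.

In case (a), choose increasing finite-dimensional subspaces $E_n$ with dense union, and put
$$
\kappa_n(s)=\sup\{\mathrm{dist}(y,E_n)\mid y\in\Gamma(s,x_0(s))\}.
$$
These functions are measurable, are bounded by $c\gamma$, and tend to zero a.e.\ by compactness. Almost every $b$ is a Lebesgue point of $\gamma$ and of all the $\kappa_n$, and satisfies $\kappa_n(b)\to0$. Fix such a $b$. Given $a_i\uparrow b$ and $x_i\in\A_{(a_i,x_0(a_i))}$, let $d_i=(x_i(b)-x_0(b))/(b-a_i)$. Integrating the inequality
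$$
\mathrm{dist}(\dot x_i-\dot x_0,E_n)\le2\kappa_n+\gamma\|x_i-x_0\|
$$
gives $\limsup_i\mathrm{dist}(d_i,E_n)\le2\kappa_n(b)$. The bounded sequence $\{d_i\}$ is thus relatively compact. By (N1) and the uniformity of \eqref{sub} on compact sets, the right side of \eqref{left} is again at most $o(b-a)$.

In both cases $\dot\omega=0$ a.e. \qed

\section{Appendix II}
Fix a $C^\infty$ function $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi'>0$ on $(1,2)$, and $\psi=1$ on $[2,\infty)$. Given speeds $\rho_n>0$, $n\in\N=\{1,2,\dots\}$, put
$$
\Psi_n(a)=\int_0^\infty e^{-t}\psi(a+\rho_nt)\,dt.
$$
Then $0<\Psi_n\le1$ and $0\le\Psi_n'\le\max\psi'$. Moreover,
\begin{equation}\label{Psi}
\Psi_n=\psi+\rho_n\Psi_n',\qquad\Psi_n'(a)>0\quad\text{for }a<2.
\end{equation}

Both main examples consist of independent sectors $n\in\N$. Sector $n$ has a level $h_n$, which can be raised at a rate arbitrarily close to $\rho_n$ from every state. At almost every state, however, some sector can approach this rate only in directions that leave every compact set, and the derivative of $h_n$ does not register them. The cutoff $\psi$ hides these low levels from the integrand, but they remain visible in the value function through $\Psi_n$.

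\subsection{A Single Sector}\label{B1}
For $z\in c_0$ write $\sup z=\sup_jz_j$, which is nonnegative. Let $\mathbf 1_k$ be the $k$th unit vector of $c_0$. The first lemma uses the implicit function device behind Kuiper's smooth norm on $c_0$; see \cite{bf66}.

\begin{lem}\label{max}
For each $k\in\N$ there is a $C^\infty$ function $\mu_k:c_0\to(0,\infty)$ such that
$$
\sup z\le\mu_k(z)\le\sup z+3/k,\qquad\mu_k(z+z')\le\mu_k(z)+\sup z'.
$$
There is also a Lipschitz $C^\infty$ function $\beta:c_0\to[0,1]$ with $\beta(0)=1$ and $\beta(z)=0$ for $\|z\|\ge1/3$.
\end{lem}

\begin{proof}
Take a $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta'>0$ on $(0,\infty)$, and $\zeta(1)=1$. On $c_0\times(0,\infty)$ the sum
$$
\Phi(z,\lambda)=\zeta(2-\lambda)+\sum_j\zeta(z_j-\lambda)
$$
is locally finite, and $\partial\Phi/\partial\lambda<0$ wherever $\Phi>0$. With $m=\max\{2,\sup z\}$ we have $\Phi(z,m-1)\ge1$ and $\Phi(z,m)=0$. So $\Phi(z,\lambda)=1$ has a unique solution $\lambda(z)\in[m-1,m]$, which is a $C^\infty$ function of $z$. From $\Phi(z+z',\lambda+\sup z')\le\Phi(z,\lambda)$ we get $\lambda(z+z')\le\lambda(z)+\sup z'$. Now set
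$$
\mu_k(z)=\frac{\lambda(kz)+1}{k},\qquad\beta(z)=1-\psi\big(\mu_3(6z_1,-6z_1,6z_2,-6z_2,\dots)\big).\qedhere
$$
\end{proof}

For $(s,z)\in\R\times c_0$ define
$$
g_k(s,z)=z_k-\mu_k(4z_{k+1},-z_{k+1},4z_{k+2},-z_{k+2},\dots)-1+\cos(s-k).
$$
These functions are of class $C^\infty$, have rank $6$ for the maximum norm, and satisfy $g_k\le z_k$. The function $g_k$ does not depend on $z_1,\dots,z_{k-1}$. If $u\in c_0$ has nonnegative coordinates, Lemma \ref{max} gives
\begin{equation}\label{slope}
g_k(s,z+u)\le g_k(s,z)+u_k+\sup_{j>k}u_j .
\end{equation}
The first two terms of $g_k(s,z)$ tend to zero as $k\to\infty$, and every tail of $\N$ is dense modulo $2\pi$. Hence
\begin{equation}\label{limsup}
\limsup_{k\to\infty}g_k(s,z)=0\quad\text{for all }(s,z).
\end{equation}
Nevertheless, on a segment along which $z$ is small, all the $g_k$ are negative outside a very small set.

\begin{lem}\label{cover}
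Let $J$ be an interval of length at most $1$, let $i_0\in\N$, and let $z:\R\to c_0$ be affine with $\|z(s)\|\le2^{-i_0}$ on $J$. Then
$$
\{s\in J\mid g_k(s,z(s))\ge0\text{ for some }k\}=\bigcup_{i\ge i_0}Y_i,
$$
where $Y_i$ can be covered by $2i+2$ intervals of length $10\cdot2^{-i/2}$.
\end{lem}

\begin{proof}
For $\eta=2^{-i}$ put
$$
Y_{i,k}=\{s\in J\mid g_k(s,z(s))\ge0,\ \eta/2<z_k(s)\le\eta\},\qquad Y_i=\bigcup_kY_{i,k}.
$$
Since $g_k\ge0$ forces $z_k>0$, these sets have the required union. If $s\in Y_{i,k}$, then
\begin{equation}\label{hit}
1-\cos(s-k)\le\eta,\qquad-\eta\le z_j(s)\le\eta/4\quad\text{for all }j>k.
\end{equation}
We have $1-\cos a\ge a^2/5$ on $[-\pi,\pi]$, and $J$ has length at most $1$. So the diameter of $Y_{i,k}$ is at most $2\sqrt{5\eta}<5\sqrt\eta$.

Let $s_1,\dots,s_m\in Y_i$, $m\ge2$, have mutual distances at least $5\sqrt\eta$. They belong to sets $Y_{i,k}$ with distinct indices, so we can order them with $s_r\in Y_{i,k_r}$ and $k_1<\dots<k_m$. Let $J_r$ be the convex hull of $s_1,\dots,s_r$, and let $2\le r<m$. By \eqref{hit}, the affine function $z_{k_{r+1}}(\cdot)$ takes values in $[-\eta,\eta/4]$ on $J_r$. Its slope is therefore at most $5\eta/(4|J_r|)$ in absolute value. At $s_{r+1}$ it exceeds $\eta/2$, so $s_{r+1}$ is at distance at least $|J_r|/5$ from $J_r$. Thus $|J_{r+1}|\ge\frac65|J_r|$, and
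$$
1\ge|J_m|\ge(6/5)^{m-2}\cdot5\sqrt\eta\ge2^{(m-2)/4}\,2^{-i/2}.
$$
Hence $m\le2i+2$. The intervals of radius $5\sqrt\eta$ about a maximal $5\sqrt\eta$-separated subset of $Y_i$ cover $Y_i$.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{false}}\label{B2}
\textit{Step 1: The data.} By the theorem of Ovsepian and Pe\l czy\'nski \cite{op75}, $E$ has a biorthogonal sequence whose vectors span a dense subspace and are bounded by some $M$, and whose functionals have norm one. The functionals then tend to zero weakly$^*$. Index the vectors as $e_0$ and $e_{n,k}$, $n,k\in\N$, and put
$$
s(x)=\langle e_0^*,x\rangle,\qquad T_nx=(\langle e_{n,k}^*,x\rangle)_{k\in\N}\in c_0.
$$
We have $\|T_n\|\le1$, and $T_nx\to0$ for each $x$. Set $\rho_n=2^{-n}/(4M)$ and
$$
C=\Big\{y\in E\ \Big|\ \|y\|\le\tfrac14,\ s(y)=0,\ T_ny\ge0\text{ and }\sum_k(T_ny)_k\le\rho_n\text{ for all }n\Big\}.
$$
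This set is closed and convex. It contains every sum $\sum_n\rho_ne_{n,k_n}$ taken over any set of indices $n$.

Let $g_{n,k}(x)=g_k(s(x),T_nx)$ and $h_n=\sup_kg_{n,k}$. By \eqref{limsup}, $h_n\ge0$. By \eqref{slope}, for $x\in E$, $y\in C$ and $t\ge0$,
\begin{equation}\label{speed}
g_{n,k}(x+ty)\le g_{n,k}(x)+\rho_nt,\quad\text{with equality if }T_ny=\rho_n\mathbf1_k.
\end{equation}
Define
$$
\Lambda=-\sum_n4^{-n}\pi_n,\qquad\pi_n(x,y)=\sum_k\beta(\rho_n^{-1}T_ny-\mathbf1_k)\,\psi(g_{n,k}(x)).
$$
At each point at most one term of $\pi_n$ is nonzero, so $\pi_n$ is also the supremum of its terms. It therefore has rank $O(2^n)$, and $0\le\pi_n(x,y)\le\psi(h_n(x))$. Thus $\Lambda$ is bounded and Lipschitz.

Given $x$, all but finitely many pairs $(n,k)$ satisfy $|\langle e_{n,k}^*,x\rangle|\le1/2$. For these pairs $\psi\circ g_{n,k}$ vanishes on $x+\frac12B$. So $\Lambda$ is locally a finite sum of $C^\infty$ functions.

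\medskip\noindent
\textit{Step 2: The value function.} A trajectory from $\xi$ satisfies $x(t)\in\xi+tC$. By \eqref{speed},
\begin{equation}\label{pay}
\pi_n(x(t),\dot x(t))\le\psi(h_n(x(t)))\le\psi(h_n(\xi)+\rho_nt).
\end{equation}
The constant velocity $\sum_n\rho_ne_{n,k_n}$ has cost $-\sum_n4^{-n}\Psi_n(g_{n,k_n}(\xi))$, and the $k_n$ can be chosen independently. Hence
\begin{equation}\label{value}
v=-\sum_n4^{-n}\,\Psi_n\circ h_n .
\end{equation}

\noindent
\textit{Step 3: The HJB equation.} Call sector $n$ \textit{idle} at $x$ if $g_{n,k}(x)<0$ for all $k$, and let $\I(x)$ be the set of idle sectors. If $n\in\I(x)$, then $h_n(x)=0$. Otherwise \eqref{limsup} shows that the supremum $h_n(x)$ is attained, say at $k_n$. Put
$$
q(x)=-\sum_{n\notin\I(x)}4^{-n}\Psi_n'(h_n(x))\nabla g_{n,k_n}(x),\qquad y(x)=\sum_{n\notin\I(x)}\rho_ne_{n,k_n}\in C.
$$
In \eqref{value}, replace $h_n$ by $0$ for $n\in\I(x)$ and by $g_{n,k_n}$ for the other $n$. This gives a $C^1$ majorant of $v$ that touches $v$ at $x$ and has derivative $q(x)$ there. Therefore $\partial^-v(x)\subset\{q(x)\}$.

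For $y\in C$, \eqref{speed} and \eqref{Psi} give
\begin{equation}\label{min}
\Lambda(x,y)+\langle q(x),y\rangle\ge-\sum_{n\notin\I(x)}4^{-n}\Psi_n(h_n(x)),
\end{equation}
with equality at $y=y(x)$. Consequently,
\begin{equation}\label{defect}
D(x,q(x))=\sum_{n\in\I(x)}4^{-n}\Psi_n(0),
\end{equation}
which is positive exactly when $\I(x)\ne\emptyset$. The cost of the ray $t\mapsto x+ty(x)$ is the right side of \eqref{min}, that is, $v(x)+D(x,q(x))$.

\medskip\noindent
\textit{Step 4: Existence.} If $\I(\xi)=\emptyset$, the ray from $\xi$ is optimal. Suppose instead that $n\in\I(\xi)$, and let $x(\cdot)$ be any trajectory from $\xi$. At $t=3/(2\rho_n)$, \eqref{speed} gives $g_{n,k}(x(t))<3/2$ for every $k$. By \eqref{limsup}, $h_n(x(t))<3/2$. The second inequality in \eqref{pay} is then strict on an interval, so $x(\cdot)$ is not optimal. Thus
$$
A=\{x\mid\I(x)=\emptyset\}=\bigcap_n\bigcup_k\{g_{n,k}\ge0\}.
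$$
This is a Borel set, and it contains $S$ by Step 3.

\medskip\noindent
\textit{Step 5: The size of $A$.} A line not parallel to $\ker e_0^*$ has the form $\sigma\mapsto x+\sigma d$ with $s(x)=0$ and $s(d)=1$. Fix an interval $J$ of length one and $i_0\in\N$. For large $n$, Lemma \ref{cover} applies to $z(\sigma)=T_nx+\sigma T_nd$. For each $\alpha>0$, the $\alpha$-dimensional Hausdorff content of $\{\sigma\in J\mid x+\sigma d\in A\}$ is therefore at most
$$
\sum_{i\ge i_0}(2i+2)\,(10\cdot2^{-i/2})^\alpha .
$$
This tends to zero as $i_0\to\infty$, which proves Theorem \ref{main}(ii). By Lemma \ref{null} with $P=e_0^*$, the set $A$ is Gauss null. Since $v$ is Gateaux differentiable almost everywhere, Step 3 gives the rest of (iii).

\medskip\noindent
\textit{Step 6: Strict differentiability.} Let $n\in\I(x)$, $x_i\to x$ and $g_{n,k_i}(x)\to0$. Then $k_i\to\infty$ and $\cos(s(x)-k_i)\to1$. Hence
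$$
\langle\nabla g_{n,k_i}(x_i),e_0\rangle=-\sin(s(x_i)-k_i)\to0.
$$
For each fixed $(m,j)$ we also have $\langle\nabla g_{n,k_i}(x_i),e_{m,j}\rangle=0$ for large $i$. These gradients are bounded, so they tend to zero weakly$^*$. By Lemma \ref{env}, $h_n$ is strictly differentiable at $x$.

Call $x$ \textit{simple} if
$$
g_{n,k_n}(x)>\sup_{k\ne k_n}g_{n,k}(x)\quad\text{for every }n\notin\I(x).
$$
At a simple point, each such $h_n$ agrees with $g_{n,k_n}$ on a neighborhood. By \eqref{value}, $v$ is then strictly differentiable at $x$, with $\nabla v(x)=q(x)$.

By \eqref{limsup}, a point that is not simple is a zero of some function $f=g_{n,j}$ or $f=g_{n,j}-g_{n,k}$ with $j<k$. Each such $f$ has derivative $1$ in the direction $e_{n,j}$. Its zero set is thus closed and nowhere dense. It is also Gauss null, because the Lipschitz function $|f|$ is not Gateaux differentiable there. So the points that are not simple form a meager Gauss null set.

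Each open set $\{h_n>0\}$ is dense, by \eqref{limsup} and the inequality $h_n(x+te_{n,k})\ge g_{n,k}(x)+t$. Hence $A$ is residual. Its simple points belong to $S$ by \eqref{defect}. This completes the proof of Theorem \ref{main}.

\medskip\noindent
\textit{Step 7: The supported ray.} Almost every $\xi$ is simple and lies outside $A$. Fix such a $\xi$, and put $y=y(\xi)$ and $x_0(t)=\xi+ty$. By Step 3, this ray has cost $v(\xi)+D(\xi,\nabla v(\xi))>v(\xi)$.

In an idle sector, every $g_{n,k}$ is constant along the ray. In any other sector, $g_{n,k_n}$ grows by $\rho_nt$ and no $g_{n,k}$ grows by more. Hence every $x_0(t)$ is simple, with the same idle sectors and the same indices $k_n$. So (N1) holds with $p(t)=-e^{-t}\nabla v(x_0(t))$.

The equality in \eqref{speed} holds for all $x$, so $\nabla g_{n,k_n}$ is constant along the ray. It follows that
\begin{align*}
p(t)&=\sum_{n\notin\I(\xi)}4^{-n}\Big(\int_t^\infty e^{-\tau}\psi'(h_n(\xi)+\rho_n\tau)\,d\tau\Big)\nabla g_{n,k_n}(\xi)\\
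&=-\int_t^\infty\nabla_xL(\tau,x_0(\tau),y)\,d\tau .
\end{align*}
Thus $p$ is continuously differentiable in norm and satisfies (N3) and (N5). The equality case of \eqref{min} at $x_0(t)$ is (N4). Since $C$ is convex and $L$ is smooth, (N2) is the first order condition for the maximum in (N4). This proves Theorem \ref{false}. \qed

\subsection{Proof of Theorem \ref{smooth}}\label{B3}
Let $Z=L^2((\R/2\pi\mathbb Z)^5)$. For $s\in\R^5$ put
$$
w_s(\theta)=\frac1{10}\sum_{j=1}^5\big(1-\cos(s_j-\theta_j)\big).
$$
Then $0\le w_s\le1$ and $|\partial w_s/\partial s_j|\le\sqrt{w_s}$. The function $w_s$ vanishes only at $\theta=s$, and it does so to second order. Since the torus has dimension five, $w_s^{-2}$ is integrable. Define $h:\R^5\times Z\to\R$ by
$$
h(s,z)=\max_{\|\eta\|\le1}g_\eta(s,z),\qquad g_\eta(s,z)=\langle\eta,z\rangle-\frac12\int w_s\eta^2 .
$$
The maximand is strictly concave and weakly upper semicontinuous in $\eta\in Z$, so there is a unique maximizer $\eta(s,z)$. The function $h$ is Lipschitz, with rank one in $z$.

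\begin{lem}\label{hilb}
\begin{enumerate}[\rm(i)]
\item For all $(s,z)$ and $\varepsilon>0$ there is a unit vector $y\in Z$ with $h(s,z+ty)\ge h(s,z)+t-\varepsilon$ for every $t\ge0$.
\item $h$ is strictly differentiable everywhere, and $\nabla_zh(s,z)=\eta(s,z)$.
\item $\psi\circ h$ is of class $C^\infty$, and each of its derivatives is bounded.
\item If $\|z/w_s\|<1$, then $\|\eta(s,z)\|<1$ and $h(s,z)\le1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\eta=\eta(s,z)$.

(i): Take unit vectors $\zeta_i$ whose supports shrink to the point $s$. Then $\zeta_i\to0$ weakly and $\sqrt{w_s}\,\zeta_i\to0$ in norm. Choose $\lambda_i\in[0,2]$ so that $y_i=\eta+\lambda_i\zeta_i$ has norm one. Then $g_{y_i}(s,z)\to h(s,z)$, while $h(s,z+ty_i)\ge g_{y_i}(s,z)+t$.

(ii): Suppose that $\|\eta_i\|\le1$ and $g_{\eta_i}(s,z)\to h(s,z)$. Every weak cluster point of $\{\eta_i\}$ is a maximizer, so $\eta_i\to\eta$ weakly. It follows that $\int w_s\eta_i^2\to\int w_s\eta^2$, and hence $\sqrt{w_s}\,\eta_i\to\sqrt{w_s}\,\eta$ in norm. The bound on $\partial w_s/\partial s_j$ then gives norm convergence of $(\partial w_s/\partial s_j)\eta_i$. Therefore
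$$
\int\frac{\partial w_s}{\partial s_j}\,\eta_i^2\to\int\frac{\partial w_s}{\partial s_j}\,\eta^2 .
$$
By uniform continuity, the limit is unchanged if $s$ on the left is replaced by a sequence tending to $s$. Since $\nabla_zg_{\eta_i}=\eta_i$, Lemma \ref{env} applies.

(iii): There is a multiplier $\lambda\ge0$ with $z=(w_s+\lambda)\eta$ and $\lambda(1-\|\eta\|)=0$. Thus
\begin{equation}\label{kkt}
h(s,z)=\lambda+\frac12\int w_s\eta^2\in[\lambda,\lambda+\tfrac12].
\end{equation}
On the open set $O=\{3/4<h<3\}$ we have $1/4<\lambda<3$, $\|\eta\|=1$ and $\|z\|\le4$. There $\lambda$ is the unique positive solution of
$$
\Phi(s,z,\lambda):=\int\frac{z^2}{(w_s+\lambda)^2}=1.
$$
At this solution $\partial\Phi/\partial\lambda=-2\int\eta^2/(w_s+\lambda)\le-1/2$. Each derivative of $\Phi$ is bounded on $\{\lambda>1/4,\ \|z\|<5\}$. By the implicit function theorem and repeated differentiation, $\lambda$ is of class $C^\infty$ on $O$ with each derivative bounded. By \eqref{kkt} with $\eta=z/(w_s+\lambda)$, so is $h$. Finally, $\psi\circ h$ is locally constant on $\{h<1\}\cup\{h>2\}$.

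(iv): The unconstrained maximizer $z/w_s$ is feasible. So it equals $\eta$, and \eqref{kkt} holds with $\lambda=0$.
\end{proof}

By hypothesis there is a bounded linear surjection $Q=(P,Q_1,Q_2,\dots)$ from $E$ onto the Hilbert space $\R^5\times\ell^2(Z)$. By the open mapping theorem we can choose $\rho>0$ so that, with $\rho_n=2^{-n}\rho$, the set
$$
C_0=\{(0,y_1,y_2,\dots)\mid\|y_n\|\le\rho_n\text{ for all }n\}
$$
lies in $Q(\frac14B)$. Let $C=\{y\mid\|y\|\le\frac14,\ Qy\in C_0\}$. This set is closed and convex, and $Q(C)=C_0$. Put
$$
h_n(x)=h(Px,Q_nx),\qquad\Lambda(x,y)=-\sum_n2^{-n}\psi(h_n(x)).
$$
Part (i) of the theorem follows from Lemma \ref{hilb}(iii).

Along any trajectory from $\xi$ we have $h_n(x(t))\le h_n(\xi)+\rho_nt$. By Lemma \ref{hilb}(i), for each $\varepsilon>0$ a single constant velocity in $C$ comes within $\varepsilon$ of this bound for all $n$ and $t$. Hence $v=-\sum_n2^{-n}\Psi_n\circ h_n$, and part (ii) follows from Lemma \ref{hilb}(ii). Using $Q(C)=C_0$ and \eqref{Psi}, we compute
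$$
D(x,\nabla v(x))=\sum_n2^{-n}\rho_n\Psi_n'(h_n(x))\big(1-\|\eta(Px,Q_nx)\|\big).
$$
By Lemma \ref{hilb}(iv), this is positive as soon as $\|Q_nx/w_{Px}\|<1$ for one $n$.

We finish by averaging over $s$. The dichotomy between a generic and an almost sure parameter is of the kind familiar from the Simon--Wolff criterion in spectral theory \cite{sw86}. For any $d\in E$, Tonelli's theorem gives
$$
\int_{[0,2\pi]^5}\sum_n\|Q_nd/w_s\|^2\,ds=\Big(\int_{[0,2\pi]^5}w_s(0)^{-2}\,ds\Big)\sum_n\|Q_nd\|^2<\infty .
$$
So $\|Q_nd/w_s\|\to0$ as $n\to\infty$ for a.e.\ $s\in\R^5$. Let $x\in\ker P$ and let $R$ be a linear right inverse of $P$. Apply the last statement to $x$ and to the images under $R$ of the five unit vectors. By the triangle inequality, $\|Q_n(x+Rs)/w_s\|\to0$ for a.e.\ $s$. Since $P(x+Rs)=s$, it follows that $x+Rs\notin S$ for a.e.\ $s$. The set $S$ is Borel by Theorem \ref{dense}(iii), so Lemma \ref{null} proves part (iii). \qed

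\subsection{Proof of Theorem \ref{worst}}\label{B4}
Fix $y_0\in C$ and increasing finite-dimensional subspaces $E_n$ with dense union. The bounded set $C$ is not totally bounded, so
$$
\inf_n\sup_{y\in C}\mathrm{dist}(y-y_0,E_n)>0.
$$
The Hahn--Banach theorem and a normalization give a bounded sequence $q_n\in E^*$ with $q_n=0$ on $E_n$ and $\sup_{y\in C}\langle q_n,y-y_0\rangle=1$. In particular, $q_n\to0$ weakly$^*$. The Lipschitz function
$$
g(x)=\sup_n\{\langle q_n,x\rangle-1/n\}
$$
is therefore nonnegative, and $g(0)=0$. By Lemma \ref{env}, it has strict derivative zero at the origin.

Let $L(t,x,y)=-\psi(g(x-ty_0))$ for $3\le t\le4$, and let $L=0$ at all other times. Then (H) holds. A trajectory from $(t,\xi)$ satisfies
$$
g(x(\tau)-\tau y_0)\le g(\xi-ty_0)+\tau-t .
$$
Constant velocities come arbitrarily close to equality, uniformly for $\tau\le4$. Hence
$$
V(t,\xi)=-\int_{[3,4]\cap[t,\infty)}\psi\big(g(\xi-ty_0)+\tau-t\big)\,d\tau .
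$$
For $t=0$ the argument of $\psi$ is at least $3$. So $V(0,\cdot)\equiv-1$, and any constant velocity that comes within $1$ of equality is optimal.

Now let $x_0(t)=ty_0$. The function $V(t,\cdot)$ has strict derivative zero at $x_0(t)$, and $L(t,\cdot,\cdot)$ vanishes for all states near $x_0(t)$. Thus (N1)--(N5) hold with $p=0$. The cost of $x_0(\cdot)$ is $0$, which is the largest possible because $L\le0$. \qed

\end{document}
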